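# The communication complexity of split equilibrium problems in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Suleiman, Kumam, Rehman and Kumam (J. Inequal. Appl. 2021:136) proposed an adaptive step-size to reduce the work needed for the split equilibrium problem (SEP). Each iteration of such a method passes vectors between the two halves of the problem. We determine how much of this exchange is unavoidable in high dimension.

One agent knows the first bifunction and the operator $A$. A second agent knows the second bifunction, which lives on a subset of $\mathbb R^d$. Both have unlimited computing power. Assume that the two equilibrium sets are closed and convex, that $\|A\|\le1$, and that the SEP has a solution in the unit ball. For large $d$ and $(\ln^5 d/d)^{1/3}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant, we prove that $\Theta(d/\varepsilon)$ bits are necessary and sufficient for accuracy $\varepsilon$. The lower bound holds for all randomized protocols with any number of rounds, already for two affine subspaces.

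In the same range, we obtain the same answer for minimizing the sum of two convex $1$-Lipschitz functions on the unit ball, the Euclidean form of a problem of Tsitsiklis and Luo (1987). At accuracy $d^{-1/3}$ the lower bound is of order $d^{4/3}/\ln^{5/3}d$.

**MSC:** 65K10; 68Q11; 90C25; 90C33; 60G42

**Keywords:** Split equilibrium problems; Communication complexity; Distributed convex optimization; Lower bounds; Matrix martingales

## 1 Introduction

Let $C$ be a closed convex subset of a real Hilbert space $H_1$ and let $f:C\times C\to\mathbb R$. The *equilibrium problem* asks for a point of
$$\mathrm{SOL}(f,C)=\{x\in C: f(x,y)\ge0\ \text{ for all }y\in C\}.$$
Given a second bifunction $g$ on a closed convex set $Q\subset H_2$ and a bounded linear operator $A:H_1\to H_2$, the *split equilibrium problem* (SEP) of Moudafi [13] and He [9] is
$$\text{find }x^*\in\mathrm{SOL}(f,C)\quad\text{with}\quad Ax^*\in\mathrm{SOL}(g,Q).\tag{1}$$
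The case $f=g=0$ is the split feasibility problem of Censor and Elfving [3].

He [9] treated monotone bifunctions by a proximal method whose step-size depends on $\|A\|$. Suleiman et al. [15] treated pseudomonotone bifunctions by the iteration
$$x_{n+1}=\delta_nu+(1-\delta_n)P_C\big(z_n-\mu_nA^*(Az_n-u_n)\big),\tag{2}$$
with an adaptive step-size $\mu_n$, and reported a large saving in iterations. In (2), the point $z_n$ is computed from $x_n$ using $f$ alone, and $u_n$ is computed from $Az_n$ using $g$ alone.

Both methods can therefore be run by two agents: Alice, who knows $(f,C,A)$, and Bob, who knows $(g,Q)$. Each iteration exchanges two vectors of $H_2$. To find the limit of all improvements to such methods, one should let the agents compute and say whatever they like, and count only the bits that they exchange.

Tsitsiklis and Luo [16] introduced this model for minimizing a sum of two convex functions of $d$ variables. They proved a lower bound of order $d\ln(1/\varepsilon)$, and an upper bound of order $d^2$ up to logarithmic factors. Their lower bound is the number of bits needed to write down an answer. Korhonen and Alistarh [10] extended bounds of this type to many agents.

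The stronger lower bounds known to us restrict the method or change the task.

- Arjevani and Shamir [1], Scaman et al. [14] and, for saddle problems, Luo, Rodomanov and Stich [12] bound the number of rounds for methods whose iterates lie in prescribed linear spans.
- Braverman et al. [2] treat methods that see the data only through gradients.
- Dagan, Kur and Shamir [6] obtain quadratic bounds for a single pass over the data.
- Vempala, Wang and Woodruff [17] obtain quadratic bounds when a linear system must be solved exactly.

These results leave open the following question. *Can two unrestricted agents solve (1) with about as many bits as it takes to write down an answer, or must they pay for order $1/\varepsilon$ whole vectors?*

We prove that they must pay, provided that $\varepsilon$ is small and $d\ge\varepsilon^{-3}\ln^5d$. We also give an algorithm that attains the bound up to a constant factor. To our knowledge, this is the first lower bound for unrestricted two-agent convex optimization that exceeds $d$ by a power of $d$ at an accuracy polynomial in $1/d$.

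For the proof, we give each agent a random orthogonal matrix and follow the conditional means of these matrices during the conversation. This viewpoint, and the insertion of extra messages that keep conditional variances small, come from the work of Girish, Sinha, Tal and Wu [7] on Fourier growth. Since only one agent speaks at a time, the means form a matrix martingale whose increments have square zero. The main new step, Lemma 3.4, bounds the resolvent of such a martingale. A solved instance, on the other hand, forces this resolvent to be large.

## 2 Preliminaries

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. The closed unit ball of $\mathbb R^d$ is $\mathbb B$. The Haar probability measure on the orthogonal group $O(m)$ is $\mu$. For $m\ge3$ put
$$\Lambda(m)=\big(m/\ln^5m\big)^{1/3}.$$
We use the standard fact that the unit ball and the unit sphere of $\mathbb R^d$ have $\delta$-nets with at most $(1+2/\delta)^d$ points.

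**Definition 2.1**

(i) A *deterministic protocol* is a finite binary tree. Each inner vertex belongs to one agent, who chooses the next edge by sending a bit that depends on that agent's data. At each leaf, a specified agent outputs a point that depends on the leaf and on that agent's data. The *cost* is the depth of the tree.

(ii) A *randomized protocol of cost $\ell$* is a deterministic protocol of cost at most $\ell$ selected by a shared random seed, independent of the data.

(iii) An *$\varepsilon$-solution* of (1) is a point $w\in H_2$ within distance $\varepsilon$ of both $A(\mathrm{SOL}(f,C))$ and $\mathrm{SOL}(g,Q)$.

Messages and outputs are assumed to be measurable whenever the data are random. We consider the following instances.

**Assumption A**

(A1) $\mathrm{SOL}(f,C)$ and $\mathrm{SOL}(g,Q)$ are closed and convex;

(A2) $H_2=\mathbb R^d$ and $\|A\|\le1$;

(A3) problem (1) has a solution of norm at most $1$.

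Condition (A1) holds for the pseudomonotone bifunctions of [15]; see Lemma 2.2 there. Let $\mathrm{CC}(d,\varepsilon)$ be the least cost of a randomized protocol that, on every instance satisfying Assumption A, outputs an $\varepsilon$-solution with probability at least $2/3$.

The next two lemmas are standard facts about Haar measure. We include short proofs.

**Lemma 2.2** *Let $U$ be Haar distributed on $O(m)$, let $\mu(\mathcal U)>0$, and put $\bar U=\mathbb E[U\mid U\in\mathcal U]$. Then*
$$\|\bar U\|_F^2\le\frac6m\ln\frac1{\mu(\mathcal U)}.$$

*Proof* Write a standard Gaussian $m\times m$ matrix in polar form $\Gamma=UP$. Then $U$ is Haar distributed and independent of $P$, and $\mathbb EP=aI$ by orthogonal invariance. Since $\mathbb E\operatorname{tr}P^2=m^2$ and $\mathbb E\operatorname{tr}P^4=m^2(2m+1)$, Hölder's inequality gives $a^2\ge m^2/(2m+1)\ge m/3$.

As $\mathbb E[\Gamma\mid U]=aU$, Jensen's inequality yields, for every matrix $\Xi$,
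$$\mu(\mathcal U)\,e^{\langle\Xi,\bar U\rangle}\le\mathbb Ee^{\langle\Xi,U\rangle}\le\mathbb Ee^{\langle\Xi,\Gamma\rangle/a}\le e^{3\|\Xi\|_F^2/(2m)}.$$
Take $\Xi=m\bar U/3$. □

**Lemma 2.3** *If $Y$ is Haar distributed on $O(m)$, $v$ is a fixed unit vector and $j\ge1$, then $\mathbb E\langle v,Y^jv\rangle^2\le2j/m$.*

*Proof* We may assume that $j\le m/2$. Put $v_0=v$, and obtain $v_{i+1}$ by orthonormalizing $Yv_i$ against $v_0,\dots,v_i$. The vectors $Yv_0,\dots,Yv_{i-1}$ determine $v_i$. Conditionally on them, $Yv_i$ is uniform on the unit sphere of their orthogonal complement. Hence the construction is almost surely well defined, and $\mathbb E\langle v,Yv_i\rangle^2\le1/(m-i)\le2/m$ for $i<j$.

The unit vector $Y^jv$ lies in the span of the orthonormal vectors $Yv_0,\dots,Yv_{j-1}$. Thus $\langle v,Y^jv\rangle^2\le\sum_{i<j}\langle v,Yv_i\rangle^2$. □

A nilpotent contraction of low order cannot nearly fix a vector, by a theorem of Haagerup and de la Harpe [8]. The following inequality serves the same purpose, with a trace taking the place of nilpotency.

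**Lemma 2.4** *Let $N$ be a real square matrix with $\|N\|\le z<1$, and let $Z=(I-N)^{-1}-I$. Then*
$$(1-z^2)\|Z\|_F^2\le2z^2\operatorname{tr}(Z-N)+3\|N\|_F^2.$$

*Proof* Put $G=(I-N)^{-1}$, $S=GG^T$ and $P=S-2I+S^{-1}$. Then $P\succeq0$ and $S\preceq2I+P$. Since $Z=NG$,
$$\|Z\|_F^2=\operatorname{tr}(N^TNS)\le2\|N\|_F^2+z^2\operatorname{tr}P.$$
Moreover,
$$\operatorname{tr}P=\|I+Z\|_F^2-2\operatorname{tr}I+\|I-N\|_F^2=\|Z\|_F^2+2\operatorname{tr}(Z-N)+\|N\|_F^2.$$
Substitution gives the claim. □

## 3 Main results

We begin with the upper bound. Suppose that Alice knows $\varphi$ and Bob knows $\psi$, where $\varphi,\psi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ are proper, lower semicontinuous and convex, with domains in $\mathbb B$.

The algorithm below is a primal-dual proximal method in the style of [4, 5]. As in differential quantization [11], only prediction errors are transmitted, on a scale that adapts to their size.

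**Algorithm 3.1** (Proximal splitting with self-adaptive rounding)

**Initialization:** Fix $n\ge1$, put $\rho=n^{-1/2}$, and fix a $\frac1{12}$-net of $\mathbb B$ with at most $25^d$ points. For $u\in\mathbb R^d$, let $s$ be the least number in $\{\rho,2\rho,4\rho,\dots\}$ with $\|u\|\le s$. Put $\operatorname{rd}(u)=s\omega$, where $\omega$ is a net point nearest to $u/s$. Set
$$a_0=b_0=\hat\alpha_0=\hat\alpha_{-1}=\hat\beta_0=\hat\beta_{-1}=0.$$

**Iterative steps:** For $t=1,\dots,n$, do the following.

*Step 1:* Both agents compute
$$p_t=2\hat\alpha_{t-1}-\hat\alpha_{t-2},\qquad p_t'=2\hat\beta_{t-1}-\hat\beta_{t-2},\qquad y_t=p_t-p'_t.$$

*Step 2:* Alice and Bob compute, respectively,
$$a_t=\operatorname*{argmin}_a\{\varphi(a)+\langle y_t,a\rangle+8\|a-a_{t-1}\|^2\},$$
$$b_t=\operatorname*{argmin}_b\{\psi(b)-\langle y_t,b\rangle+8\|b-b_{t-1}\|^2\}.$$

*Step 3:* Put $\alpha_t=\sum_{i\le t}a_i$, $\beta_t=\sum_{i\le t}b_i$, $u_t=\alpha_t-p_t$ and $u'_t=\beta_t-p'_t$. Alice sends $\operatorname{rd}(u_t)$ and Bob sends $\operatorname{rd}(u'_t)$.

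*Step 4:* Both agents set $\hat\alpha_t=p_t+\operatorname{rd}(u_t)$ and $\hat\beta_t=p'_t+\operatorname{rd}(u'_t)$.

**Output:** Alice obtains $\bar a=\alpha_n/n$ and Bob obtains $\bar b=\beta_n/n$.

**Lemma 3.2** *Algorithm 3.1 exchanges $O(n(d+\ln n))$ bits, and for every $x\in\mathbb B$,*
$$\varphi(\bar a)+\psi(\bar b)+\|\bar a-\bar b\|\le\varphi(x)+\psi(x)+\frac{21}n.\tag{3}$$

*Proof* Put $\xi_t=\alpha_t-\hat\alpha_t=u_t-\operatorname{rd}(u_t)$, with $\xi_0=\xi_{-1}=0$. Then
$$\|\xi_t\|\le\tfrac16(\|u_t\|+\rho),\qquad u_t=a_t-a_{t-1}+2\xi_{t-1}-\xi_{t-2}.\tag{4}$$
Induction gives $\|u_t\|\le5$, and likewise $\|u'_t\|\le5$. Each message therefore takes $O(d+\ln n)$ bits.

By (4) and Minkowski's inequality,
$$\Big(\sum_t\|u_t\|^2\Big)^{1/2}\le2\Big(\sum_t\|a_t-a_{t-1}\|^2\Big)^{1/2}+1,$$
and similarly for Bob. With $D=\sum_t(\|a_t-a_{t-1}\|^2+\|b_t-b_{t-1}\|^2)$, it follows that
$$\tfrac12\sum_t\|u_t-u'_t\|^2\le8D+4.\tag{5}$$

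We may assume that $\varphi(x)+\psi(x)$ is finite. Put $r_t=a_t-b_t$ and $s_t=\sum_{i\le t}r_i$. Strong convexity in Step 2 gives
$$\varphi(a_t)-\varphi(x)+\langle y_t,a_t-x\rangle\le8\big(\|x-a_{t-1}\|^2-\|x-a_t\|^2-\|a_t-a_{t-1}\|^2\big).$$
Adding Bob's corresponding inequality and summing, we get
$$\sum_t\big(\varphi(a_t)+\psi(b_t)-\varphi(x)-\psi(x)\big)+\sum_t\langle y_t,r_t\rangle\le16-8D.\tag{6}$$
Since $y_t=s_t-(u_t-u'_t)$, Young's inequality and (5) give
$$\sum_t\langle y_t,r_t\rangle=\tfrac12\|s_n\|^2+\tfrac12\sum_t\|r_t\|^2-\sum_t\langle u_t-u_t',r_t\rangle\ge\|s_n\|-\tfrac12-(8D+4).$$
Insert this in (6), divide by $n$, and use convexity. □

We turn to the lower bound. From now on, Alice knows $U$ and Bob knows $V$, where $U$ and $V$ are independent and Haar distributed on $O(m)$. Define the orthogonal matrix
$$W=\begin{pmatrix}0&V\\U&0\end{pmatrix}.$$

Call a martingale $(M_t,\mathcal F_t)_{t=0}^n$ of real square matrices *$(\eta,K)$-admissible* if $M_0=0$, $\|M_t\|\le1$ for all $t$, and

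(M1) $(M_t-M_{t-1})^2=0$ for all $t\ge1$;

(M2) $\mathbb E[\langle\Xi,M_n-M_t\rangle^2\mid\mathcal F_t]\le\eta\|\Xi\|_F^2$ for all $t$ and all matrices $\Xi$;

(M3) $\mathbb E\|M_n\|_F^2\le K$.

**Lemma 3.3** *For every deterministic protocol of cost $\ell$, there is a filtration $(\mathcal F_t)_{t=0}^\ell$ such that the transcript is $\mathcal F_\ell$-measurable and $M_t=\mathbb E[W\mid\mathcal F_t]$ is $(\eta,K)$-admissible with*
$$\eta=\frac{24\ln(2m)}m,\qquad K=\frac{7\ell}m.$$

*Proof* Pad the protocol so that exactly $\ell$ bits are sent. In any conversation, the data consistent with the messages so far form a product set $\mathcal U\times\mathcal V$. Thus $U$ and $V$ are conditionally independent, and a message changes only the conditional law of the speaker's matrix.

We insert extra messages, which the original protocol ignores. Suppose that Alice has just sent a bit, and that $\langle\Xi,U\rangle$ now has conditional variance greater than $\eta$ for some $\Xi$ with $\|\Xi\|_F=1$. Fix such a $\Xi$, depending only on the messages so far. Divide $[-\sqrt m,\sqrt m]$ into $2m$ intervals of length $m^{-1/2}$, and let Alice announce which of them contains $\langle\Xi,U\rangle$. She repeats this until no such $\Xi$ remains. Bob does the same after each of his bits.

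After an extra message, the conditional variance of the chosen functional is at most $1/(4m)\le\eta/4$. By the law of total variance, the message raises the squared Frobenius norm of the conditional mean of $W$ by at least $3\eta/4$ in conditional expectation. This squared norm is a submartingale bounded by $2m$. Hence the total number $\nu$ of extra messages has finite expectation.

Let $\mathcal F_t$ be generated by the first $t$ original bits and the extra messages that follow each of them. The preceding argument gives
$$\tfrac34\eta\,\mathbb E\nu\le\mathbb E\|M_\ell\|_F^2.\tag{7}$$

Clearly $M_0=0$ and $\|M_t\|\le1$. Only one agent speaks between times $t-1$ and $t$. Thus $M_t-M_{t-1}$ is supported in one off-diagonal block, which proves (M1).

At time $0$, every functional $\langle\Xi,U\rangle$ or $\langle\Xi,V\rangle$ with $\|\Xi\|_F=1$ has variance $1/m\le\eta$. At later times its conditional variance is at most $\eta$ by construction. Conditional independence and Jensen's inequality now give (M2).

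Let $\pi$ be the probability of the realized extended transcript. The weights $2^{-\ell}(2m)^{-\nu}$ sum to at most $1$ over all extended transcripts. Gibbs' inequality therefore gives
$$\mathbb E\ln(1/\pi)\le\ell\ln2+\ln(2m)\,\mathbb E\nu.$$
Since $\pi=\mu(\mathcal U)\mu(\mathcal V)$, Lemma 2.2 and (7) yield
$$\mathbb E\|M_\ell\|_F^2\le\frac{6\ell\ln2}m+\frac\eta4\,\mathbb E\nu\le\frac{6\ell\ln2}m+\frac13\mathbb E\|M_\ell\|_F^2.$$
As $9\ln2<7$, this proves (M3). □

The next lemma is the core of the argument. Property (M3) alone bounds the expected squared norm appearing in it by $k^2K$. Properties (M1) and (M2) save a factor $k$.

**Lemma 3.4** *Let $(M_t)_{t=0}^n$ be $(\eta,K)$-admissible, where $n=2^{L-1}$ and $K>0$. Let $k\ge2$ and $z=1-1/k$, and suppose that*
$$2000\,\eta Kk^2L^4\le1.\tag{8}$$
*Then, for every $\lambda>0$,*
$$\mathbb P\big(\|(I-zM_n)^{-1}-I\|_F\ge\lambda\big)\le\frac1{20}+\frac{8kK}{\lambda^2}.$$

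*Proof* A *dyadic interval* is an interval $J=(s,s']\subset(0,n]$ whose length is $2^j$, $0\le j<L$, and whose end points are multiples of $2^j$. For a matrix process $X$ with $X_0=0$, put
$$\delta_JX=X_{s'}-X_s,\qquad [X]_t=\sum_{J\subset(0,t]}\|\delta_JX\|_F^2,$$
where the sum runs over dyadic intervals. Each $X_s$ with $s\le t$ is a sum of at most $L$ distinct increments $\delta_JX$ with $J\subset(0,t]$.

*Step 1: Stopping.* Orthogonality of martingale increments gives $\mathbb E[M]_n\le LK$. Let $\tau$ be the first time at which $[M]_t>20LK$, with $\tau=n$ if there is none. Put
$$N_t=zM_{\min(t,\tau)},\qquad h_t=N_t-N_{t-1}.$$
By Markov's inequality, $N_n=zM_n$ with probability at least $19/20$.

The martingale $N$ is again $(\eta,K)$-admissible. Indeed, the quantities in (M2) and (M3) are sums of second moments of increments, which stopping and multiplication by $z$ can only decrease. Moreover,
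$$h_t\ne0\quad\Longrightarrow\quad[N]_{t-1}\le20LK.\tag{9}$$

Put $G_t=(I-N_t)^{-1}$ and $Z_t=G_t-I$. Then $Z_0=0$ and $\|Z_t\|\le k-1$. Define
$$\Theta=\max_{0\le j<L}\ \mathbb E\sum_{|J|=2^j}\|\delta_JZ\|_F^2<\infty,\qquad\gamma=(20\eta KL^4)^{1/2}.$$
Condition (8) says that $k\gamma\le1/10$. Since $\mathbb E\|Z_n\|_F^2\le\Theta$, Markov's inequality reduces the lemma to the estimate
$$\Theta\le8kK.\tag{10}$$

*Step 2: Increments multiplied on both sides by past data are small.* We claim that, for every bounded adapted matrix process $X$ with $X_0=0$,
$$\mathbb E\sum_{t=1}^n\max_{s<t}\|X_sh_tN_{t-1}\|_F^2\le20\eta KL^3\,\mathbb E[X]_n.\tag{11}$$

We use the dyadic decomposition familiar from the Rademacher–Menshov theorem. For a dyadic interval $J'$ with right end point $s'$, let $\chi_{J'}$ be the indicator of the event $[N]_{s'}\le20LK$. Since $[N]$ is nondecreasing, on every path
$$\sum_{J'}\chi_{J'}\|\delta_{J'}N\|_F^2\le20LK.\tag{12}$$
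By (9) and the Cauchy–Schwarz inequality,
$$\max_{s<t}\|X_sh_tN_{t-1}\|_F^2\le L^2\sum_{J,J'\subset(0,t-1]}\chi_{J'}\|(\delta_JX)h_t(\delta_{J'}N)\|_F^2.$$

Fix $J$ and $J'$, and let $r$ be the larger of their right end points. Then $\delta_JX$, $\delta_{J'}N$ and $\chi_{J'}$ are $\mathcal F_r$-measurable. Orthogonality of increments gives
$$\begin{aligned}\sum_{t>r}\mathbb E\big[\|(\delta_JX)h_t(\delta_{J'}N)\|_F^2\mid\mathcal F_r\big]&=\mathbb E\big[\|(\delta_JX)(N_n-N_r)(\delta_{J'}N)\|_F^2\mid\mathcal F_r\big]\\&\le\eta\|\delta_JX\|_F^2\|\delta_{J'}N\|_F^2.\end{aligned}$$
In the last line we applied (M2) to each entry of the product. Multiply by $\chi_{J'}$, take expectations, sum over $J$ and $J'$, and use (12). This proves (11).

We have $\mathbb E[N]_n\le LK$ and $\mathbb E[Z]_n=\mathbb E[Z^T]_n\le L\Theta$. Hence
$$\mathbb E\sum_t\max_{s<t}\|X_sh_tN_{t-1}\|_F^2\le\begin{cases}\gamma^2K,&X=N,\\ \gamma^2\Theta,&X=Z\text{ or }X=Z^T.\end{cases}\tag{13}$$

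*Step 3: The drift of the resolvent.* Put $\Delta_t=Z_t-Z_{t-1}$. By the definition of $\Theta$,
$$\mathbb E\sum_t\|\Delta_t\|_F^2\le\Theta.\tag{14}$$
The resolvent identity gives $\Delta_t=G_{t-1}h_tG_t=G_th_tG_{t-1}$. Also,
$$G_{t-1}=I+N_{t-1}G_{t-1}=I+G_{t-1}N_{t-1}.$$
Since $h_t^2=0$, these formulas imply
$$h_t\Delta_t=h_tN_{t-1}\Delta_t,\qquad\Delta_th_t=\Delta_tN_{t-1}h_t.\tag{15}$$
Substitute $G_t=G_{t-1}+\Delta_t$ in the resolvent identity and use the first formula of (15). This gives
$$\Delta_t=G_{t-1}h_tG_{t-1}+R_t,\qquad R_t=(I+Z_{t-1})h_tN_{t-1}\Delta_t.\tag{16}$$
The term $G_{t-1}h_tG_{t-1}$ has conditional mean zero given $\mathcal F_{t-1}$.

*Step 4: The trace.* The second formula of (15) gives
$$\operatorname{tr}(h_tN_{t-1}\Delta_t)=\operatorname{tr}(\Delta_th_tN_{t-1})=\operatorname{tr}(\Delta_tN_{t-1}h_tN_{t-1}).$$
Therefore
$$|\operatorname{tr}R_t|\le\|\Delta_t\|_F\big(\|N_{t-1}h_tN_{t-1}\|_F+\|Z_{t-1}h_tN_{t-1}\|_F\big).$$
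By (13), (14), (16) and the Cauchy–Schwarz inequality,
$$|\mathbb E\operatorname{tr}Z_n|\le\gamma\sqrt{\Theta K}+\gamma\Theta\le\tfrac\gamma2(3\Theta+K).$$
Now apply Lemma 2.4 to $N_n$. Since $\mathbb E\operatorname{tr}N_n=0$, $1-z^2\ge1/k$ and $\gamma\le1$, we obtain
$$\mathbb E\|Z_n\|_F^2\le3k\gamma\Theta+4kK.\tag{17}$$

*Step 5: Closing the estimate.* Fix $j$, and let $\sigma(t)<t$ be the left end point of the dyadic interval of length $2^j$ that contains $t$. Expanding $\|Z_n\|_F^2$ along these intervals gives
$$\sum_{|J|=2^j}\|\delta_JZ\|_F^2=\|Z_n\|_F^2-2\sum_t\langle Z_{\sigma(t)},\Delta_t\rangle.$$
By (16), we may replace $\Delta_t$ by $R_t$ after taking expectations. Furthermore,
$$|\langle Z_{\sigma(t)},R_t\rangle|\le\|\Delta_t\|_F\big(\|Z_{\sigma(t)}^Th_tN_{t-1}\|_F+(k-1)\|Z_{t-1}h_tN_{t-1}\|_F\big).$$
By (13) and (14), the expected sum of the right side over $t$ is at most $k\gamma\Theta$. Maximizing over $j$ and using (17), we find
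$$\Theta\le\mathbb E\|Z_n\|_F^2+2k\gamma\Theta\le5k\gamma\Theta+4kK\le\tfrac12\Theta+4kK.$$
This is (10). □

**Lemma 3.5** *There are absolute constants $k_0$ and $c_0\in(0,1)$ with the following property. Let $m\ge3$ and $k_0\le k\le c_0\Lambda(m)$. Suppose that a randomized protocol outputs a vector $q$ with*
$$q\ne0,\qquad\|q-Wq\|\le\|q\|/k\tag{18}$$
*with probability at least $1/2$ over $U$, $V$ and the seed. Then its cost is at least $10^{-4}mk$.*

*Proof* Suppose that the cost is smaller. By fixing the seed, we may assume that the protocol is deterministic.

Extend it as follows. The agent holding $q$ announces a point $\hat q=(\hat q_1,\hat q_2)$ nearest to $q/\|q\|$ in a fixed $(1/k)$-net of the unit sphere of $\mathbb R^{2m}$. If $q=0$, any net point is announced. Alice then reports whether $\|\hat q_2-U\hat q_1\|\le3/k$, and Bob reports whether $\|\hat q_1-V\hat q_2\|\le3/k$.

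Let $E$ be the event that both answers are yes. Since (18) implies $E$, we have $\mathbb P(E)\ge1/2$. The extension uses at most $2m\log_2(3k)+3$ bits. If $k_0$ is large, the new cost $\ell$ is therefore at most $mk/7000$.

Apply Lemma 3.3, and extend the martingale constantly to the least power of two $n=2^{L-1}\ge\ell$. It is $(\eta,K)$-admissible with $K=k/1000$, and $L\le2\log_2m$. The left side of (8) is at most
$$\frac{48\ln(2m)}m\,k^3\,(2\log_2m)^4,$$
which is at most $1$ if $c_0$ is small enough.

Both $E$ and $\hat q$ are $\mathcal F_n$-measurable. On $E$, Jensen's inequality therefore gives $\|\hat q-M_n\hat q\|\le3\sqrt2/k$. With $z=1-1/k$, it follows that $\|(I-zM_n)\hat q\|\le6/k$. Hence, for $k\ge42$,
$$\|(I-zM_n)^{-1}-I\|_F\ge\frac k6-1\ge\frac k7\qquad\text{on }E.$$
Lemma 3.4 now gives $\mathbb P(E)\le\frac1{20}+\frac{8\cdot49}{1000}<\frac12$, a contradiction. □

Condition (18) is not convex, so we enforce it through a linear system. Let $k\ge2$ and $z=1-1/k$. Fix a unit vector $v\in\mathbb R^m$ and put $e=(v,0)\in\mathbb R^{2m}$. For $w=(p,q)\in\mathbb R^{4m}$, consider
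$$(I-zW)p=k^{-1/2}e,\qquad(I-zW)q-p/k=0.\tag{19}$$
Write this system as $Tw=\zeta$, and let $w^*=(p^*,q^*)$ be its solution. Since $\|(I-zW)^{-1}\|\le k$, block inversion gives
$$\|T\|\le2,\qquad\|T^{-1}\|\le2k.\tag{20}$$

Each scalar equation in (19) involves only one of $U$ and $V$. Thus (19) splits into a system $T_1w=\zeta_1$ known to Alice and a system $T_2w=\zeta_2$ known to Bob, with $\|T_i\|\le2$.

**Lemma 3.6** *There is an absolute constant $k_1$ with the following property. Let $m\ge3$ and $k_1\le k\le c_0\Lambda(m)$. Suppose that, for every $(U,V)$ with $\|w^*\|\le1$, a randomized protocol outputs with probability at least $2/3$ a point $w$ such that*
$$\|Tw-\zeta\|\le\frac1{10k}.\tag{21}$$
*Then its cost is at least $10^{-6}mk$.*

*Proof* We first estimate $w^*$. The number $\langle e,W^je\rangle$ is zero for odd $j$, and equals $\langle v,(VU)^{j/2}v\rangle$ for even $j$. Since $VU$ is Haar distributed, Lemma 2.3 gives
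$$\mathbb E|\langle e,W^je\rangle|\le\sqrt{j/m},\qquad j\ge1.$$

The vectors $p^*$ and $q^*$ have the form $\sum_{j\ge0}\theta_jW^je$, with
$$\theta_j=k^{-1/2}z^j\qquad\text{and}\qquad\theta_j=k^{-3/2}(j+1)z^j,$$
respectively. In both cases $\sum\theta_j=\sqrt k$ and $\sum j\theta_j\le2k^{3/2}$, so $\sum\sqrt j\,\theta_j\le\sqrt2\,k$. As $W$ is orthogonal,
$$\mathbb E\bigg|\Big\|\sum_j\theta_jW^je\Big\|^2-\sum_j\theta_j^2\bigg|\le\frac1{\sqrt m}\sum_{i,j}\theta_i\theta_j(\sqrt i+\sqrt j)\le3\sqrt{\frac{k^3}m}\le\frac3{\ln^{5/2}m}.$$

The two values of $\sum\theta_j^2$ are $1/(1+z)$ and $(1+z^2)/(1+z)^3$. They tend to $1/2$ and $1/4$ as $k\to\infty$. Since $m\ge k\ge k_1$, Markov's inequality shows that, for large $k_1$, with probability at least $5/6$,
$$\|w^*\|\le1\qquad\text{and}\qquad\|q^*\|\ge2/5.\tag{22}$$

Thus (21) and (22) hold together with probability at least $5/9$. In that event, (20) gives $\|w-w^*\|\le1/5$. Hence $\|q\|\ge1/5$ and $\|p\|,\|q\|\le6/5$, and so
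$$\|q-Wq\|\le\|(I-zW)q-p/k\|+\frac{\|p\|+\|q\|}k\le\frac5{2k}\le\frac{13}k\|q\|.$$
Take $k_1\ge13k_0$ and apply Lemma 3.5 with $k/13$ in place of $k$. □

We can now prove the main theorem.

**Theorem 3.7** *There are absolute constants $c_1,c_2,\varepsilon_0>0$ and $d_0$ such that, for $d\ge d_0$ and $2^{-d}\le\varepsilon\le\varepsilon_0$,*
$$c_1\,d\,\min\Big\{\frac1\varepsilon,\ \Lambda(d)\Big\}\le\mathrm{CC}(d,\varepsilon)\le c_2\,\frac d\varepsilon.\tag{23}$$
*In particular,*
$$\mathrm{CC}(d,\varepsilon)=\Theta(d/\varepsilon)\qquad\text{for}\qquad(\ln^5d/d)^{1/3}\le\varepsilon\le\varepsilon_0.$$

*The upper bound is attained by a deterministic protocol in which Alice obtains $x\in\mathrm{SOL}(f,C)$ and Bob obtains $y\in\mathrm{SOL}(g,Q)$ with $\|Ax-y\|\le\varepsilon$.*

*The lower bound holds already for $H_1=\mathbb R^d$, $A=I$, and either of the following subclasses:*

(a) *$f=g=0$, and $C$ and $Q$ are affine subspaces;*

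(b) *$C=Q=\mathbb R^d$, and both bifunctions have the form $\langle Px+r,y-x\rangle$, where $P$ is symmetric and $0\preceq P\preceq4I$.*

*Proof* For the upper bound, let $\varphi$ and $\psi$ be the indicator functions of
$$\{Ax:x\in\mathrm{SOL}(f,C),\ \|x\|\le1\}\qquad\text{and}\qquad\mathrm{SOL}(g,Q)\cap\mathbb B.$$
Both sets are compact convex subsets of $\mathbb B$, the first because it is the image of a weakly compact convex set. They intersect by (A3).

Run Algorithm 3.1 with $n=\lceil21/\varepsilon\rceil$. By (3), the points $\bar a$ and $\bar b$ lie in the respective sets, and $\|\bar a-\bar b\|\le\varepsilon$. Alice chooses $x\in\mathrm{SOL}(f,C)$ with $Ax=\bar a$, and Bob takes $y=\bar b$. Since $\ln n=O(d)$, the cost is $O(d/\varepsilon)$.

For the lower bound, put
$$m=\lfloor d/4\rfloor,\qquad k=\min\Big\{\frac1{30\varepsilon},\ c_0\Lambda(m)\Big\}.$$
Then $k\ge k_1$ for suitable $\varepsilon_0$ and $d_0$. Extend $T$, $T_1$ and $T_2$ to $\mathbb R^d$ by ignoring the last $d-4m$ coordinates, and put
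$$S_i=\{w\in\mathbb R^d:T_iw=\zeta_i\},\qquad i=1,2.$$
In case (a), take $C=S_1$ and $Q=S_2$. In case (b), take
$$f(x,y)=\langle T_1^T(T_1x-\zeta_1),y-x\rangle,\qquad g(x,y)=\langle T_2^T(T_2x-\zeta_2),y-x\rangle.$$

In both cases the equilibrium sets are $S_1$ and $S_2$, and Assumption A holds whenever $\|w^*\|\le1$. An $\varepsilon$-solution $w$ satisfies $\|T_iw-\zeta_i\|\le2\varepsilon$ for $i=1,2$. Hence
$$\|Tw-\zeta\|\le3\varepsilon\le\frac1{10k}.$$
By Lemma 3.6, the cost is at least $10^{-6}mk$. This proves (23). □

*Remark 1*

(1) If $\|A\|\le\Gamma$ and some solution has norm at most $R$, where $\Gamma$ and $R$ are known to both agents, then rescaling replaces $\varepsilon$ by $\varepsilon/(\Gamma R)$. In the corresponding range, the complexity is $\Theta(d\,\Gamma R/\varepsilon)$.

(2) The hard instances are monotone, and they satisfy conditions (A1)–(A4) of [15]. Consider any method that exchanges $O(d)$ numbers of $B$ bits per iteration, as finite-precision versions of (2) and of He's method do. In the tight range of Theorem 3.7, it needs $\Omega(1/(B\varepsilon))$ iterations in the worst case. This holds for every step-size rule, preconditioner and compression scheme, even if each agent solves its own equilibrium problem exactly.

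(3) An $\varepsilon$-solution can be written down and checked by both agents with $O(d\ln(1/\varepsilon))$ bits. The larger lower bound in (23) is the cost of finding it.

## 4 Applications

The same estimates apply to the problem of Tsitsiklis and Luo on the Euclidean ball.

**Corollary 4.1** *Let Alice and Bob know convex $1$-Lipschitz functions $\varphi$ and $\psi$ on $\mathbb B$. Under the restrictions on $d$ and $\varepsilon$ in Theorem 3.7, the bounds (23) hold for the least cost of finding, with probability at least $2/3$, a point $w\in\mathbb B$ with*
$$\varphi(w)+\psi(w)\le\min_{\mathbb B}(\varphi+\psi)+\varepsilon.$$
*In particular, for large $d$, accuracy $d^{-1/3}$ requires $\Omega(d^{4/3}/\ln^{5/3}d)$ bits.*

*Proof* Extend both functions by $+\infty$ outside $\mathbb B$. Since $\psi(\bar a)\le\psi(\bar b)+\|\bar a-\bar b\|$, Lemma 3.2 gives the upper bound with $w=\bar a$.

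For the lower bound, take $\varphi=\operatorname{dist}(\cdot,S_1)$ and $\psi=\operatorname{dist}(\cdot,S_2)$. If $\|w^*\|\le1$, the minimum is zero. Every $\varepsilon$-minimizer is then within $\varepsilon$ of both $S_1$ and $S_2$, and we conclude as in Theorem 3.7. □

The formulation in [16] uses a cube and the maximum norm. Restricting these distance functions to a cube and normalizing them changes the accuracy by a factor $O(\sqrt d)$. The bound $\Omega(d^{4/3}/\ln^{5/3}d)$ therefore holds in that formulation too, at accuracy a small constant times $d^{-5/6}$.

**Corollary 4.2** *There are absolute constants $c_3>0$, $\kappa_0$ and $d_1$ with the following property. Let $d\ge d_1$ and $\kappa\ge\kappa_0$. Let the agents know quadratic functions $\varphi$ and $\psi$ on $\mathbb R^d$ whose Hessians lie between $\kappa^{-1}I$ and $I$, and whose sum has its minimizer in $\mathbb B$. Every randomized protocol that, on each such instance, minimizes $\varphi+\psi$ to accuracy $1/\kappa$ with probability at least $2/3$ has cost at least*
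$$c_3\,d\min\{\sqrt\kappa,\Lambda(d)\}.$$

*Proof* Take $m=\lfloor d/4\rfloor$, $k=\min\{\sqrt\kappa/60,\,c_0\Lambda(m)\}$, and
$$\varphi(w)=\frac{\|T_1w-\zeta_1\|^2}{16}+\frac{\|w\|^2}{2\kappa},\qquad\psi(w)=\frac{\|T_2w-\zeta_2\|^2}{16}+\frac{\|w\|^2}{2\kappa}.$$
The Hessian bounds hold for $\kappa\ge2$.

If $\|w^*\|\le1$, comparison with $w^*$ shows that the minimum is at most $1/\kappa$ and that the minimizer lies in $\mathbb B$. A $(1/\kappa)$-minimizer then satisfies
$$\|Tw-\zeta\|^2\le\frac{32}\kappa\le\frac1{(10k)^2}.$$
Lemma 3.6 completes the proof. □

Thus, for $\kappa_0\le\kappa\le\Lambda(d)^2$, protocols with $O(d)$ bits per round need $\Omega(\sqrt\kappa)$ rounds. In this range we obtain the factor $\sqrt\kappa$ of [1] without a span assumption. We do not obtain the additional logarithmic dependence on the accuracy proved there.

## 5 Conclusion

Under Assumption A, for large $d$ and $(\ln^5d/d)^{1/3}\le\varepsilon\le\varepsilon_0$, the split equilibrium problem has communication complexity $\Theta(d/\varepsilon)$. A proximal splitting method with self-adaptive rounding is optimal in this range among all protocols, up to a constant factor.

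For smaller $\varepsilon$ our bounds do not match. The restriction comes from condition (8). In particular, at accuracy $1/d$ we leave a gap, up to logarithmic factors, between the lower bound $d^{4/3}$ and the cutting-plane upper bound $d^2$.
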